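# Copy Complexity of Certifying Typical Pure States with Feedback, LOCC, and Separable Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Bai showed that tolerant certification of a Haar-typical $n$-qudit state with product measurements takes $\Theta(n^r)$ copies, where the integer $r$ is fixed by the fidelity thresholds. Their model excludes feedback within a copy. We remove this restriction and determine the exponent for three larger measurement classes. Adaptive single-qudit measurements, made in any adaptively chosen order, still need $\Theta(n^r)$ copies. Local operations and classical communication (LOCC) with unlimited rounds need $n^{r-o(1)}$ copies. Separable measurements do better: their optimal copy complexity is $\Theta(\max\{1,n^{r-1}/\log n\})$. For qubits, constant-copy certification is therefore possible by LOCC exactly when the normalized gap exceeds $1/3$, and by separable measurements exactly when it exceeds $1/10$.

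**Introduction.**—A certification test decides whether a prepared state has high or low fidelity with a known pure target. For many-body systems, one would like the test to address one qudit at a time. Classical feedback is compatible with this requirement, since the outcome on one qudit can select the measurement on the next without any entangling gate.

Feedback is known to matter. Huang, Preskill, and Soleimanifar certified almost all targets with nonadaptive single-qubit measurements [1]. Gupta, He, and O'Donnell certified every target with adaptive ones, and proved that some targets need exponentially many copies without adaptivity [2]. For typical targets, Coladangelo et al. used feedback to improve the tolerance to preparation errors [3]. Constant tolerance with a constant number of copies was later achieved without feedback [4,5].

The closest earlier work is that of Cao and Bai [6]. They found the optimal copy complexity $\Theta(n^r\log(1/\delta))$ for Haar-typical targets and every fixed pair of fidelity thresholds, at error probability $\delta$. Their lower bound requires all local measurements on a copy to be chosen in advance. Its proof takes a union bound over product measurements, which are described by $O(n)$ parameters. An adaptive strategy has exponentially many parameters, and an LOCC protocol [7] has no bound on their number.

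We ask whether the exponent $r$ survives when these strategies are allowed, and we show that it does. We also show that it drops by one for separable measurements, a class strictly larger than LOCC [8]. The LOCC lower bound therefore cannot be obtained from the usual relaxation to separable measurements.

**Tolerant certification with feedback.**—Fix $d\ge2$ and let $P=|\psi\rangle\langle\psi|$ be a known state of $n$ qudits of dimension $d$. Given independent copies of $\rho$ and thresholds $0<b<a\le1$, a protocol must decide between
$$H_0:\operatorname{Tr}(P\rho)\ge a,\qquad H_1:\operatorname{Tr}(P\rho)\le b,$$
with both error probabilities at most $\delta$. Copies are measured one after another. Earlier records may determine the next measurement and the time to stop. Each measurement belongs to one of the following classes.

- $\mathsf{AD}$: each qudit is measured once. The next qudit and its POVM may depend on all earlier outcomes.
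- $\mathsf{LOCC}$: the $n$ parties apply local instruments and communicate classically, for any number of rounds.
- $\mathsf{SEP}$: every effect is a nonnegative combination of $n$-fold product projectors.

Product measurements lie in $\mathsf{AD}$, and $\mathsf{AD}\subset\mathsf{LOCC}\subset\mathsf{SEP}$. For a class $\mathsf M$, let $N^{\mathsf M}_{\max}$ be the smallest copy budget that can be guaranteed on every run. Let $N^{\mathsf M}_{\exp}\le N^{\mathsf M}_{\max}$ be the optimal expected number of copies for the worst promised input.

**The hierarchy in the three classes.**—We use the step points of Ref. [6]. For a real polynomial $p$, let $\ell(p)$ and $u(p)$ be the infimum and supremum of $(d+1)^{-w}p(w)$ over integers $w\ge1$. Set
$$\gamma_j(d)=\min_{\deg p\le j,\ p(0)=1}\frac{u(p)-\ell(p)}{1-\ell(p)},\qquad g=\frac{a-b}{1-b},\qquad r=\min\{j\ge0:g>\gamma_j(d)\}.$$
The step points decrease strictly to zero, starting with $\gamma_0=1/(d+1)$ and $\gamma_1=1/((d+1)^2+1)$ [6].

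**Theorem 1 (Optimal copy complexity).** *Fix $d\ge2$ and $0<b<a\le1$. There are a constant $C$ and target sets $\mathcal G_n$, with Haar measure tending to one, such that the following bounds hold for both $N=N_{\exp}$ and $N=N_{\max}$. For each fixed $\delta_\star<1/2$, they are uniform over $0<\delta\le\delta_\star$ and $\psi\in\mathcal G_n$ as $n\to\infty$.*

*(i) For adaptive single-qudit measurements,*
$$N^{\mathsf{AD}}=\Theta\big(n^r\log(1/\delta)\big).$$

*(ii) For LOCC,*
$$\Omega\big(n^re^{-C\sqrt{\log n\,\log\log n}}\log(1/\delta)\big)\le N^{\mathsf{LOCC}}\le O\big(n^r\log(1/\delta)\big).$$

*(iii) For separable measurements,*
$$N^{\mathsf{SEP}}=\Theta\big(\max\{1,n^{r-1}/\log n\}\log(1/\delta)\big).$$

Part (i) contains the main theorem of Ref. [6]. The upper bounds in (i) and (ii) come from the test of that paper. The new results are the three lower bounds and the separable test. The proof is completed in Sec. V of the Supplemental Material.

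TABLE I. Order of the optimal copy complexity for qubit targets at fixed $\delta$.

| Normalized gap | Product [6] | $\mathsf{AD}$ | $\mathsf{LOCC}$ | $\mathsf{SEP}$ |
|---|---|---|---|---|
| $g>1/3$ | $1$ | $1$ | $1$ | $1$ |
| $1/10<g\le1/3$ | $n$ | $n$ | $n^{1-o(1)}$ | $1$ |
| $1/35<g\le1/10$ | $n^2$ | $n^2$ | $n^{2-o(1)}$ | $n/\log n$ |

**Corollary 2.** *For Haar-typical targets and fixed $\delta$, a bounded number of copies suffices under LOCC if and only if $g>1/(d+1)$. It suffices under separable measurements if and only if $g>1/((d+1)^2+1)$. Whenever $g\le1/(d+1)$, the ratio $N^{\mathsf{LOCC}}/N^{\mathsf{SEP}}$ is $n^{1+o(1)}$.*

The lower bounds use the hard pair of states from Ref. [6], with a new analysis of its distinguishability. For $\mathsf{AD}$, we induct on the number of unmeasured qudits. For LOCC, we split the outcome into $n^{o(1)}$ increments, each of which concentrates strongly enough for a union bound. The separable test favors product vectors on which the score of Ref. [6] is unusually large.

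Several tools have earlier sources. Net arguments for local measurements on random states appear in Refs. [9,10], and concentration for restricted measurement norms in Ref. [11]. Stopping an LOCC protocol along its path of product operators goes back to Refs. [8,12,13]. The symmetric-subspace moment method is reviewed in Ref. [14].

**Discussion.**—Classical feedback does not change the copy-complexity exponent of a typical target. For qubits with $(a,b)=(0.96,0.95)$, every LOCC protocol needs $n^{1-o(1)}$ copies, although a separable measurement needs only a constant number. Relaxing separability to positivity under all partial transposes removes the hierarchy altogether. Indeed, the effects $(\mathbb I\pm P)/2$ are then allowed, because every partial transpose of $P$ has norm at most one.

For LOCC we determine the exponent but not the exact order. Whether the subpolynomial factor in Theorem 1(ii) can be removed is left open. We make no claim about the cost of computing the separable test.

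# Supplemental Material

## I. Measurements, seminorms, and earlier results

Put $D=d^n$. Constants $C$ may change from line to line and depend only on $d,a,b$ and a fixed integer $k$. We take $n$ sufficiently large throughout. The letter $s$ denotes a unit product vector, $P_s=ss^\dagger$, and $ds$ is the product Haar measure. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. The vectors $z,v,w$ are independent standard complex Gaussians in $\mathbb C^D$.

### A. Measurement seminorms

A finite measurement in $\mathsf{AD}$ or $\mathsf{LOCC}$ is a finite tree of local steps. We allow a POVM with a general outcome space if each of its finite coarse-grainings is a limit of coarse-grained finite measurements of the class. This covers shared randomness, continuous outcomes, and infinitely many rounds.

For a finite POVM $E$ and a matrix $X$, define
$$\|X\|_E^2=\sum_y\frac{|\operatorname{Tr}XE_y|^2}{D\operatorname{Tr}E_y},\qquad \|X\|_{\mathsf M}=\sup_{E\in\mathsf M}\|X\|_E .$$
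The seminorm $\|X\|_E$ is continuous in $E$. By Cauchy–Schwarz it does not decrease under refinement, and $\|X\|_E\le D^{-1/2}\|X\|_{\mathrm F}$. Also $\|\mathbb I\|_E=1$.

Every finite measurement in our classes has a refinement, in the same class, whose effects are multiples of product projectors. It therefore suffices to bound
$$\|X\|_E^2=\mathbb E|s^\dagger Xs|^2,\tag{S1}$$
where $s$ is the outcome of such a refinement on the input $\mathbb I/D$.

Let $\mathcal C(A)=(\operatorname{Tr}(A)\mathbb I-A)/(d-1)$. Let $\mathcal C_J$ apply this map on the sites in $J$, and let $\mathcal C_k$ be the average of $\mathcal C_J$ over $|J|=k$. The map $\mathcal C_k$ is unital and self-adjoint, and it commutes with product unitaries and site permutations. Moreover,
$$\mathcal C_k(P_s)=\Pi_{s,k}/m_k,\qquad m_k=\binom nk(d-1)^k .$$
Here $\Pi_{s,k}$ is the rank-$m_k$ projector onto the states in which exactly $k$ sites are orthogonal to $s_i$.

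### B. Results of Cao and Bai

**Proposition S1 (Ref. [6]).** *The following statements hold on target sets whose Haar measure tends to one.*

*(a) Product measurements certify with a fixed budget of $O(n^r\log(1/\delta))$ copies.*

*(b) Let $r\ge1$. There are states $\rho_1,\rho_2$, one in each promise class, with $\rho_2\succeq\beta\mathbb I/D$ and*
$$D(\rho_1-\rho_2)=\sum_{k=r}^{k_*}c_k\,[D\,\mathcal C_k(P)-\mathbb I]+Y,\qquad\|Y\|_{\mathrm F}\le CD^{1/4}.\tag{S2}$$
*The numbers $\beta>0$, $k_*$, and $c_k$ depend only on $d,a,b$.*

*(c) There are real weights $\omega_0=1,\omega_1,\dots,\omega_r$ and a number $\Delta>0$, depending only on $d,a,b$, with the following property. Put*
$$H_s=\sum_{l\le r}\omega_l\Pi_{s,l},\qquad h=\operatorname{Tr}H_s,\qquad B_\psi=D\int P_s\,[D\operatorname{Tr}(PH_s)-h]\,ds .$$
*Then $\operatorname{Tr}(\rho B_\psi)-\operatorname{Tr}(\rho'B_\psi)\ge\Delta/2$ whenever $\rho$ satisfies $H_0$ and $\rho'$ satisfies $H_1$.*

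In the numbering of Ref. [6], parts (a) and (c) are Theorem S8 and Proposition S14 with its proof. For $d=2$ that paper averages over Pauli eigenstates. These form a 2-design and give the same $B_\psi$. Part (b) is the pair of Proposition S19 with $j=r-1$. Equation (S2) combines the shell expansion in Sec. IV B of that paper with the calibration step in the proof of that proposition.

We also use the standard sequential bound, stated as Lemma S20 in Ref. [6]. Suppose two states lie in opposite promise classes, and their outcome distributions have relative entropy at most $K$ for every measurement in $\mathsf M$. Then
$$N^{\mathsf M}_{\exp}\ge K^{-1}(1-2\delta)\log\frac{1-\delta}{\delta}.\tag{S3}$$
Its proof is the chain rule over copies followed by data processing. It uses no property of the measurements except the bound $K$.

### C. The main estimate

Set $\eta=\exp(-\sqrt{\log n\,\log\log n})$ and $X_k=\mathcal C_k(zz^\dagger)-\mathbb I$.

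**Proposition S2.** *Fix $k\ge1$. With probability tending to one,*
$$\|X_k\|^2_{\mathsf{AD}}\le Cn^{-k},\qquad\|X_k\|^2_{\mathsf{LOCC}}\le\eta^{-C}n^{-k},$$
*and, if $k\ge2$,*
$$\|X_k\|^2_{\mathsf{SEP}}\le Cn^{1-k}\log n .$$

Sections II and III prove this proposition.

## II. Uniform shell bounds and adaptive single-qudit measurements

### A. Nets and the separable bound

The rank-one projectors on $\mathbb C^d$ have a trace-norm $\epsilon$-net of size $(C/\epsilon)^{2d}$. For any seminorm $N$, decomposing the difference of two projectors spectrally gives
$$\sup_\phi N(P_\phi)\le(1-\epsilon)^{-1}\max_{\phi\in\text{net}}N(P_\phi).\tag{S4}$$
Apply this on each of $m$ sites with $\epsilon=1/(2m)$. The supremum of $|s^\dagger Xs|$ over $m$-site product vectors is then at most twice its maximum over a fixed *product net* of size $e^{Cm\log(m+1)}$.

**Lemma S3.** *With probability at least $1-D^{-4}$, every product vector $s$ and every $0\le l\le k$ satisfy*
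$$|z^\dagger\Pi_{s,l}z-m_l|\le C\big(\sqrt{m_l\,n\log n}+n\log n\big).\tag{S5}$$

*Proof.* The quantity inside the modulus is linear in $P_s$. For fixed $s$, it is a centered sum of $m_l$ independent standard exponential variables. Apply Bernstein's inequality [15] and a union bound over the product net. ∎

Call $z$ *regular* if (S5) holds. Regularity is invariant under product unitaries, and it implies
$$|s^\dagger z|\le n,\qquad\|\Pi_{s,l}z\|^2\le Cn^k\log n\quad(l\le k).\tag{S6}$$
For $k\ge2$, dividing (S5) by $m_k$ gives $\sup_s|s^\dagger X_ks|^2\le Cn^{1-k}\log n$. By (S1), this proves the separable bound in Proposition S2.

### B. Induction on the unmeasured qudits

For a product vector $s$ on the last $m$ sites, put $A_s=\mathcal C_k(P_0^{\otimes(n-m)}\otimes P_s)$, where $P_0=|0\rangle\langle0|$. Define
$$V_m(z)=\sup\big(\mathbb E_s|z^\dagger A_sz-1|^2\big)^{1/2},$$
with the supremum over rank-one $\mathsf{AD}$ measurements of those $m$ sites. Thus $V_n=\|X_k\|_{\mathsf{AD}}$ and $\mathbb EV_0\le m_k^{-1/2}$.

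We first bound the variance. Every such measurement has $\mathbb E_sP_s=\mathbb I/d^m$. Grouping the sets $J$ by their intersection with the first $n-m$ sites gives
$$\|\mathbb E_sA_s\|\le\binom nk^{-1}\max_{l\le k}\binom ml\,d^{-m}\le C(m+1)^kd^{-m}n^{-k}.$$
Since $A_s\succeq0$,
$$|z^\dagger A_sz-z'^\dagger A_sz'|\le\|A_s^{1/2}(z+z')\|\,\|A_s^{1/2}(z-z')\|.$$
Hence $V_m$ is locally Lipschitz, and almost everywhere
$$|\nabla V_m|^2\le C(m+1)^kd^{-m}n^{-k}\sup_sz^\dagger A_sz .$$
Each $z^\dagger A_sz$ is an average of standard exponential variables, so $\mathbb Ee^{z^\dagger A_sz/2}\le2$. The product net on $m$ sites then gives $\mathbb E\sup_sz^\dagger A_sz\le C(m+1)^2$. By the Gaussian Poincaré inequality [15],
$$\operatorname{Var}V_m\le C(m+1)^{k+2}d^{-m}n^{-k}.\tag{S7}$$

Now consider a measurement of $m+1$ sites. It begins on some site $i$ and obtains some outcome $\phi$. Therefore $V_{m+1}\le\max_i\sup_\phi N_i(P_\phi)$, where $N_i(P_\phi)$ is the optimal value on the other $m$ sites with $P_\phi$ inserted at site $i$.

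The function $N_i$ extends to a seminorm on $d\times d$ matrices, as a supremum of $L^2$ norms of linear functionals. By unitary and permutation invariance, each $N_i(P_\phi)$ has the law of $V_m$. Use (S4) with $\epsilon=(m+2)^{-2}$. The resulting maximum involves $K_m\le C(m+1)^{4d+1}$ variables, so
$$\mathbb EV_{m+1}\le\big(1-(m+2)^{-2}\big)^{-1}\Big(\mathbb EV_m+\sqrt{K_m\operatorname{Var}V_m}\Big).$$
The prefactors have product at most two. By (S7), the square roots have sum at most $Cn^{-k/2}$. Thus $\mathbb EV_n\le Cn^{-k/2}$. Chebyshev's inequality and (S7) at $m=n$ prove the $\mathsf{AD}$ bound in Proposition S2.

## III. LOCC with unlimited rounds

### A. Decoupling and number operators

Compare $z$ with an independent copy $z'$ by Jensen's inequality, and write $z=(v+w)/\sqrt2$ and $z'=(v-w)/\sqrt2$. Since $zz^\dagger-z'z'^\dagger=vw^\dagger+wv^\dagger$,
$$\mathbb E\|X_k\|_{\mathsf{LOCC}}\le2\,\mathbb E_{v,w}\sup\|G(s,s)\|_2,\qquad G(x,y)=v^\dagger\mathcal C_k(xy^\dagger)w.\tag{S8}$$
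The supremum is over refined LOCC protocols. The norm $\|\cdot\|_2$ is the $L^2$ norm over a run on the input $\mathbb I/D$, with $v,w$ held fixed.

Let $\|x\|_\pi$ be the least total modulus of the coefficients in an expansion of $x$ into unit product vectors. On one site, $\operatorname{Tr}(A)\mathbb I=d^{-1}\sum_WWAW^\dagger$, summed over the $d^2$ Weyl operators. Hence each $\mathcal C_J$ with $|J|\le k$, and also $\mathcal C_k$, has the form
$$A\mapsto\sum_Wc_WWAW^\dagger,\qquad\sum_W|c_W|\le3^k,\tag{S9}$$
with product unitaries $W$. For regular $v,w$, Eq. (S6) gives
$$|G(x,y)|\le n\|y\|_\pi\sum_W|c_W||v^\dagger Wx|\le3^kn^2\|x\|_\pi\|y\|_\pi .\tag{S10}$$
The first inequality needs only regularity of $w$.

A *number operator* $\mathcal N$ is a sum of one-site projectors on distinct sites. For $\zeta\ne0$, the operator $\zeta^{\mathcal N}$ is a product. For every radius $u>0$,
$$\mathbf 1\{\mathcal N=m\}=\int_0^{2\pi}(ue^{i\vartheta})^{\mathcal N-m}\frac{d\vartheta}{2\pi}.\tag{S11}$$

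### B. Stopping times and truncated outcomes

Fix a refined protocol. The effect of the history up to step $t$ is a product operator. Normalize it to a state $M_t=\bigotimes_iM_{t,i}$. On the input $\mathbb I/D$, the process $M_t$ is a martingale. At each step only one factor changes, and its site is determined by the history. The process starts at $\mathbb I/D$ and equals $P_s$ at the final step $t_f$.

Put $p_{t,i}=1-\|M_{t,i}\|$ and $\lambda_t=\sum_ip_{t,i}$. Choose
$$L=k+4,\qquad\Lambda_0=2L\log n,\qquad\Lambda=4\Lambda_0+2,$$
and let $j$ be the least integer with $(2\eta)^j\le n^{-2L}$. Then $j=O(\sqrt{\log n/\log\log n})$, so $\Lambda^j\le\eta^{-C}$.

Let $\tau_0$ be the first step with $\lambda_t\le\Lambda_0+1$. One step changes $\lambda_t$ by less than one, so
$$\|M_{\tau_0}\|\le e^{-\lambda_{\tau_0}}\le n^{-2L}.\tag{S12}$$
Let $\tau_{\ell+1}$ be the first later step with $\sum_i\|M_{t,i}-M_{\tau_\ell,i}\|_{\mathrm F}^2\ge\eta^2$, or $t_f$ if there is none. From now on a subscript $\ell$ refers to step $\tau_\ell$, and $\mathcal F_\ell$ is the history at that step. Put
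$$\ell_*=\lceil4\Lambda\eta^{-2}\rceil\lceil2L\log_2n\rceil\le\eta^{-C},$$
and let $\sigma$ be the first $\ell$ with $\lambda_\ell>\Lambda$ or $\ell=\ell_*$.

Choose a top eigenvector $e_{\ell,i}$ of $M_{\ell,i}$, and define
$$\mathcal N_\ell=\sum_{i:\,p_{\ell,i}\le2\eta}(\mathbb I-P_{e_{\ell,i}}),\qquad\mathcal N^\circ_\ell=\sum_{i:\,p_{\ell,i}\le\eta}(\mathbb I-P_{e_{\ell,i}}),$$
$$R_\ell=\mathbf 1\{\mathcal N_\ell\le j\},\qquad Q_\ell=\mathbf 1\{\mathcal N_\ell^\circ\le3j\},\qquad x_\ell=R_\ell s,\qquad y_\ell=Q_\ell x_{\ell+1}.$$
We have $Q_\ell x_\ell=x_\ell$, and $x_\ell=s$ when $\tau_\ell=t_f$. By (S11) with radius one, $\|x_\ell\|_\pi$ and $\|y_\ell\|_\pi$ are at most $(3j+1)^2$. None of these objects depends on $v$ or $w$.

**Lemma S4.** *The construction has the following properties.*

*(a) $\mathbb P(\tau_\sigma<t_f)\le2n^{-2L}$.*

*(b) $\|x_{\ell+1}-y_\ell\|_\pi\le n^{-2L}$.*

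*(c) $\|\mathbb E[xx^\dagger|\mathcal F_\ell]\|\le4n^{-2L}$ for $x=y_\ell-x_\ell$, and also for $x=x_0$ when $\ell=0$.*

*Proof.* (a) Each $p_{t,i}$ is concave in $M_{t,i}$, so $\prod_i(1+p_{t,i})$ is a supermartingale. It lies between $e^{\lambda_t/2}$ and $e^{\lambda_t}$. By the maximal inequality, $\lambda_t$ exceeds $\Lambda$ after $\tau_0$ with probability at most $e^{\Lambda_0+1-\Lambda/2}=n^{-2L}$.

Suppose $\lambda_\ell\le\Lambda$. By orthogonality of martingale increments, the expected sum of the squared displacements over all later intervals is $\sum_i(1-\operatorname{Tr}M_{\ell,i}^2)\le2\Lambda$. Each interval that ends before $t_f$ contributes at least $\eta^2$. Hence $\lceil4\Lambda\eta^{-2}\rceil$ further intervals end before $t_f$ with conditional probability at most $1/2$. Iterating this bound proves (a).

(b) We may assume $\tau_\ell<t_f$. Let $i_*$ be the site that moves at step $\tau_{\ell+1}$, and put $\epsilon_i=\|M_{\ell+1,i}-M_{\ell,i}\|_{\mathrm F}$. Then $\sum_{i\ne i_*}\epsilon_i^2\le\eta^2$.

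Consider a site $i\ne i_*$ counted in $\mathcal N_\ell^\circ$. It has $p_{\ell+1,i}\le2\eta$, so it is also counted in $\mathcal N_{\ell+1}$. Write $e=e_{\ell,i}$ and $e'=e_{\ell+1,i}$. Applying $\mathbb I-P_e$ to the eigenvalue equation for $e'$ gives $(1-3\eta)\|(\mathbb I-P_e)e'\|\le\epsilon_i$. Thus $\|(\mathbb I-P_e)e'\|\le2\epsilon_i$.

Take $|\zeta|=1/\eta$ and $|\xi|=\eta/2$, and write $s_i=\alpha e'+\beta$ with $\beta\perp e'$. The $i$th factor of $\zeta^{\mathcal N^\circ_\ell}\xi^{\mathcal N_{\ell+1}}s$ has squared norm at most
$$|\alpha|^2+\tfrac14\eta^2\|\beta\|^2+\big(2\epsilon_i/\eta+\tfrac12\|\beta\|\big)^2\le1+8\epsilon_i^2/\eta^2 .$$
The factor at $i_*$ has norm at most $1/\eta$, and all remaining factors have norm at most one. The product vector therefore has norm at most $e^4/\eta$. Applying (S11) twice yields
$$\|(\mathbb I-Q_\ell)R_{\ell+1}s\|_\pi\le\frac{e^4}{\eta}\sum_{m>3j}\eta^m\sum_{m'\le j}(2/\eta)^{m'}\le4e^4(2\eta)^j\eta^j\le n^{-2L}.$$

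(c) For $x_0$, use (S12). For every $\ell$, the projector $R_\ell$ commutes with $M_\ell$, and
$$\mathbb E[(s-x_\ell)(s-x_\ell)^\dagger|\mathcal F_\ell]=(\mathbb I-R_\ell)M_\ell\preceq(2\eta)^j\,\mathbb I .$$
Now use $y_\ell-x_\ell=Q_\ell[(s-x_\ell)-(s-x_{\ell+1})]$ and the fact that $Q_\ell$ is an $\mathcal F_\ell$-measurable contraction. ∎

### C. A moment comparison

The next lemma replaces the outcome distribution of a protocol by a fixed product measure.

**Lemma S5.** *Let $q\ge1$ be an integer, $0<u\le1/3$, and $S\subset[n]$. Put $\mathcal N=\sum_{i\notin S}(\mathbb I-P_0)_i$. Let $M=\bigotimes_iM_i$ be a product state with $M_i|0\rangle=(1-p_i)|0\rangle$ and $p_i\le\bar p_i$ for $i\notin S$. Suppose random unit product vectors $\phi,\phi'$ satisfy*
$$\mathbb E\bigotimes_iP_{\chi_i}=M\quad\text{for every fixed choice of }\chi_i\in\{\phi_i,\phi_i'\}.\tag{S13}$$
*Then every sesquilinear form $G$ satisfies*
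$$\mathbb E|G(u^{\mathcal N}\phi,u^{\mathcal N}\phi')|^{2q}\le\int|G|^{2q}\,d\mu,\qquad\mu=\bigotimes_i\mu_i .$$
*Each $\mu_i$ is a positive measure on pairs of unit vectors that depends only on $q,u,S,\bar p_i$. For $i\in S$, its mass is at most $(q+1)^{2d}$. For $i\notin S$, it is a unit mass at $(|0\rangle,|0\rangle)$ plus a measure of mass at most $Cqu\bar p_i$.*

*Proof.* For unit vectors on one site, put $\Psi=\phi^{\otimes q}\otimes\bar\phi'^{\otimes q}$, a vector in $\mathrm{Sym}^q\otimes\mathrm{Sym}^q$. The function $|G|^{2q}$ is a positive linear functional of $\bigotimes_i\Psi_i\Psi_i^\dagger$. Inequalities between positive operators are preserved by tensor products, so we can work site by site.

For $i\in S$, use
$$\Psi\Psi^\dagger\preceq\mathbb I=\binom{q+d-1}{q}^2\iint\Psi\Psi^\dagger\,d\phi\,d\phi' .$$

For $i\notin S$, write $\phi=\alpha|0\rangle+\beta$ and $\phi'=\alpha'|0\rangle+\beta'$, with $\beta,\beta'\perp|0\rangle$. Choose phases so that $\alpha,\alpha'\ge0$. Let $F_m$ project onto the states with exactly $m$ of the $2q$ factors orthogonal to $|0\rangle$. Thus $F_0=\Omega\Omega^\dagger$ for $\Omega=|0\rangle^{\otimes2q}$. Put $c=\Omega^\dagger\Psi$ and $\kappa=q(\|\beta\|^2+\|\beta'\|^2)$. Union bounds over the factors give
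$$1-c^2\le\min\{1,\kappa\},\qquad\Big\|\sum_{m\ge2}F_m\Psi\Big\|\le\kappa .$$

Let $Y$ be the sum of the $2q$ vectors obtained from $\Omega$ by inserting $\alpha\beta$ in one of the first $q$ factors or $\alpha'\bar\beta'$ in one of the last $q$. Comparing coefficients gives $\|cF_1\Psi-Y\|\le(1-c^2)\sqrt\kappa\le\kappa$. Hence $Y'=c(\mathbb I-F_0)\Psi-Y$ is orthogonal to $\Omega$ and has norm at most $2\kappa$. Consequently
$$Y'\Omega^\dagger+\Omega Y'^\dagger\preceq2\kappa\big[uF_0+u^{-1}(\mathbb I-F_0)\big],$$
$$\Psi\Psi^\dagger\preceq F_0+Y\Omega^\dagger+\Omega Y^\dagger+3\kappa\big[uF_0+u^{-1}(\mathbb I-F_0)\big].$$
Applying $u^{\mathcal N}$ to $\phi$ and $\phi'$ conjugates this inequality by $\sum_mu^mF_m$. The resulting upper bound is
$$K_i=F_0+u(Y\Omega^\dagger+\Omega Y^\dagger)+3\kappa uB,\qquad B=F_0+\sum_{m\ge1}u^{2m-2}F_m .$$

We have $\alpha\beta=(\mathbb I-P_0)P_\phi|0\rangle$ and $\|\beta\|^2=\operatorname{Tr}[(\mathbb I-P_0)P_\phi]$. Thus $K_i$ is the sum of a real-linear function of $P_\phi$ and a real-linear function of $P_{\phi'}$, with constants absorbed through the trace. By (S13), the expectation of the tensor product of these upper bounds is found by substituting $M_i$ for both projectors. The terms containing $Y$ then vanish, leaving $F_0+6qup_iB$ on site $i$.

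It remains to bound $B$ by an integral. Let $\nu$ be the probability measure on unit vectors with density proportional to $|\langle0|\phi\rangle|^{2q}$. The Haar average of $P_\phi^{\otimes2q}$ is the normalized symmetric projector [14]. It follows that $\int P_\phi^{\otimes q}d\nu$ acts on the symmetric states with $m$ factors orthogonal to $|0\rangle$ as the scalar
$$\frac{\binom{q+d-1}{d-1}}{\binom{2q+d-1}{d-1}}\cdot\frac{\binom qm}{\binom{2q}m}\ge2^{1-d}(2e)^{-m}.$$
Since $u^2\le1/(2e)$, we obtain $B\preceq C\iint\Psi\Psi^\dagger\,d\nu\,d\nu$. This defines $\mu_i$ and proves the lemma. ∎

### D. A uniform bound for the increments

Call a random pair $(x,y)$ *admissible* if, for some protocol and some history $\mathcal F_\ell$ with $\lambda_\ell\le\Lambda$, it has the conditional law of
$$(y_\ell-x_\ell,\ y_\ell),\qquad(y_\ell-x_\ell,\ x_\ell),\qquad\text{or, when }\ell=0,\quad(x_0,x_0).$$

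**Lemma S6.** *With probability $1-O(D^{-4})$, the vectors $v,w$ are regular and every admissible pair satisfies*
$$\|G(x,y)\|_2+\|G(y,x)\|_2\le\eta^{-C}n^{-k/2}.$$

*Proof.* Exchanging $x$ and $y$ amounts to exchanging $v$ and $w$ and conjugating. It therefore suffices to treat $G(x,y)$.

Give each admissible pair the label $\mathfrak l=(S,\bar p)$, where $S=\{i:p_{\ell,i}>\eta\}$ and $\bar p_i=\lceil np_{\ell,i}\rceil/n$. There are at most $2^n(n+1)^n$ labels. They satisfy $|S|\le\Lambda/\eta$ and $\sum_i\bar p_i\le\Lambda+1$.

Choose a product unitary $U$ with $U_i|0\rangle=e_{\ell,i}$. Let $\Gamma_{\mathfrak l}(v,w)$ be the supremum of $\|G(U^\dagger x,U^\dagger y)\|_2$ over all admissible pairs with label $\mathfrak l$. This is a seminorm in each of $v$ and $w$, and
$$\|G(x,y)\|_2\le\Gamma_{\mathfrak l}(U^\dagger v,U^\dagger w).\tag{S14}$$
Fix a regular $w$. We bound the mean of $\Gamma_{\mathfrak l}$ over $v$ and then its fluctuations.

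*The mean.* Work in the frame $e_{\ell,i}=|0\rangle$. Take $u=1/\Lambda$ and $q=\lceil\Lambda\eta^{-1}\log n\rceil$. Each of $x,y$ is a vector $Q_\ell R_{\ell'}s$ with $\ell'\in\{\ell,\ell+1\}$, or a difference of two such vectors. Apply (S11) with radius $u$ for $Q_\ell$ and radius one for $R_{\ell'}$. This writes $Q_\ell R_{\ell'}s$ as an integral of the vectors
$$u^{\mathcal N^\circ_\ell}\phi,\qquad\phi=e^{i\vartheta\mathcal N^\circ_\ell}e^{i\vartheta'\mathcal N_{\ell'}}s,$$
with deterministic weights of total modulus at most $(3j+1)^2\Lambda^{3j}\le\eta^{-C}$.

Any two such vectors $\phi,\phi'$ satisfy (S13) with $M=M_\ell$. To see this, note that each chosen factor has the form $\chi_i=U_i'U_i''s_i$. The unitary $U_i'$ is $\mathcal F_\ell$-measurable and commutes with $M_{\ell,i}$. The unitary $U_i''$ is $\mathcal F_{\ell+1}$-measurable and commutes with $M_{\ell+1,i}$. Conditioning first on $\mathcal F_{\ell+1}$ and then on $\mathcal F_\ell$ gives (S13). Lemma S5 and Minkowski's inequality now imply
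$$\Gamma_{\mathfrak l}(v,w)\le\eta^{-C}\Big(\int|G|^{2q}d\mu\Big)^{1/2q},\tag{S15}$$
where $\mu$ depends only on the label.

For a pair $(\phi,\phi')$ in this integral, let $I$ be the set of sites on which the two vectors differ, and let $Z=|I|$. The mass bounds in Lemma S5 give
$$\int e^Zd\mu\le\big(e(q+1)^{2d}\big)^{|S|}e^{Cqu(\Lambda+1)}\le e^{Cq}.\tag{S16}$$

Group the sets $J$ in $\mathcal C_k$ according to $J\cap I$. There are at most $(1+Z)^k$ groups. By (S9), each group is a combination, with total coefficient modulus at most $3^k$, of operators $\chi\chi'^\dagger\otimes\Pi$. Here $\chi,\chi'$ are unit product vectors on $I$, and $\Pi$ is the shell projector of radius $l=k-|J\cap I|$ around $\phi$ on the other sites. Since $P_{\chi'}\otimes\Pi\preceq\Pi_{s',l}$ for $s'=\chi'\otimes\phi_{I^c}$, Eq. (S6) gives
$$\|\mathcal C_k(\phi\phi'^\dagger)w\|\le C(1+Z)^kn^{-k/2}\sqrt{\log n}.$$

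The Gaussian moment formula gives $\mathbb E_v|G(\phi,\phi')|^{2q}=q!\,\|\mathcal C_k(\phi\phi'^\dagger)w\|^{2q}$. Also $(1+Z)^{2kq}\le(2kq)!\,e^{1+Z}$. Combining these facts with (S15), (S16), and Jensen's inequality yields
$$\mathbb E_v\Gamma_{\mathfrak l}(v,w)\le\eta^{-C}q^{k+1/2}n^{-k/2}\sqrt{\log n}\le\eta^{-C'}n^{-k/2}.$$

*The fluctuations.* By the first inequality in (S10) and Lemma S4(c), the Lipschitz constant of $\Gamma_{\mathfrak l}$ in $v$ is at most
$$3^kn(3j+1)^2\cdot2n^{-L}\le n^{2-L}.$$
By Gaussian concentration [15], $\Gamma_{\mathfrak l}$ exceeds its mean by more than $n^{4-L}=n^{-k}$ with probability at most $e^{-n^4/2}$.

The same bounds hold for $\Gamma_{\mathfrak l}(U^\dagger v,U^\dagger w)$ with any fixed product unitary $U$. Take a union bound over the labels and over an operator-norm $D^{-3}$-net of product unitaries. This involves $e^{O(n^2)}$ events. We have $\Gamma_{\mathfrak l}(v,w)\le C\|v\|\|w\|$, and regular vectors have norm at most $n\sqrt D$. Passing from the net to all $U$ therefore costs $O(n^2D^{-2})$. Lemma S3 and (S14) complete the proof. ∎

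*Proof of the LOCC bound in Proposition S2.* Assume the event of Lemma S6 and fix any protocol. Telescope the outcome as
$$G(s,s)=G(x_0,x_0)+\sum_{\ell<\sigma}\big[G(x_{\ell+1},x_{\ell+1})-G(x_\ell,x_\ell)\big]+\big[G(s,s)-G(x_\sigma,x_\sigma)\big].$$
By (S10), the last bracket has modulus at most $n^3$. It vanishes when $\tau_\sigma=t_f$, so Lemma S4(a) bounds its $L^2$ norm by $2n^{3-L}$.

By Lemma S4(b) and (S10), the $\ell$th summand equals
$$G(y_\ell-x_\ell,y_\ell)+G(x_\ell,y_\ell-x_\ell)+O(n^{3-2L}).$$
The event $\{\ell<\sigma\}$ is $\mathcal F_\ell$-measurable and implies $\lambda_\ell\le\Lambda$. Lemma S6 therefore applies conditionally to both terms, and also to $G(x_0,x_0)$. Since $\sigma\le\ell_*\le\eta^{-C}$, Minkowski's inequality gives $\|G(s,s)\|_2\le\eta^{-C}n^{-k/2}$ for all protocols simultaneously.

Outside the event of Lemma S6, use $|G(s,s)|\le\|v\|\|w\|$. By Cauchy–Schwarz, this contributes $O(D^{-1})$ to (S8). Hence $\mathbb E\|X_k\|_{\mathsf{LOCC}}\le\eta^{-C}n^{-k/2}$. Markov's inequality, with one further factor $\eta^{-1}$, proves the claim. ∎

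## IV. An optimal separable test

Let $r\ge1$ and take $H_s$, $h$, and $B_\psi$ from Proposition S1(c). Put $\omega=\max_l|\omega_l|$ and $\Pi_s=\sum_{l\le r}\Pi_{s,l}$, whose rank is $m_{\le r}=\Theta(n^r)$. Set
$$\theta=\frac1{2\omega}\min\Big\{1,\sqrt{\frac{n\log n}{3m_{\le r}}}\Big\},\qquad\text{so that}\qquad\theta^{-2}=\Theta\big(\max\{1,n^{r-1}/\log n\}\big).$$

**Proposition S7.** *Let $W_1(s)=z^\dagger H_sz-h$ and $B_z=D\int P_sW_1(s)\,ds$. With probability tending to one, both operators*
$$E_\pm=\tfrac12\mathbb I\pm\tfrac\theta4B_z$$
*are separable.*

We start from positive weights on product vectors whose first-order terms are $1\pm\theta W_1$. We then cancel the contribution of all higher orders to the effects.

### A. Gaussian likelihood ratios

Let $\varrho_\pm(s)>0$ be the density of the complex Gaussian law with covariance $\mathbb I\pm\theta H_s$ relative to the standard law, evaluated at $z$. In an eigenbasis of $H_s$, this is a product of Laguerre generating functions. It therefore has an expansion, convergent in $L^2$ over $z$,
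$$\varrho_\pm(s)=1\pm\theta W_1(s)+\sum_{m\ge2}(\pm\theta)^mW_m(s),$$
where $W_m(s)$ is a real polynomial of degree at most $2m$ in $z,\bar z$.

For covariances $\mathbb I+A$ and $\mathbb I+A'$ with $\|A\|,\|A'\|\le1/2$, a Gaussian integral shows that the product of the two density ratios has mean $\det(\mathbb I-AA')^{-1}$. Comparing coefficients gives $\mathbb EW_m(s)W_{m'}(s')=\delta_{mm'}\Sigma_m(s,s')$, where
$$\sum_{m\ge0}x^m\Sigma_m(s,s')=\exp\sum_{l\ge1}\frac{x^l}l\operatorname{Tr}(H_sH_{s'})^l .$$

Put $T=\operatorname{Tr}\Pi_s\Pi_{s'}\le m_{\le r}$. Hölder's inequality for Schatten norms gives
$$|\operatorname{Tr}(H_sH_{s'})^l|\le\omega^{2l}\operatorname{Tr}(\Pi_s\Pi_{s'}\Pi_s)^l\le\omega^{2l}\min\{T,T^l\}.$$
Using $\theta^2\omega^2\le1/4$ and the definition of $\theta$, we obtain
$$|\Sigma_m|\le(\omega^2T)^m,\qquad\sum_m\theta^{2m}|\Sigma_m|\le e^{2\theta^2\omega^2T}\le n^{n/6}.\tag{S17}$$

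For independent Haar product vectors, the overlaps $x_i=|s_i^\dagger s_i'|^2$ are independent $\mathrm{Beta}(1,d-1)$ variables, with $\mathbb Ex_i^m\le1/(m+1)$. Expand each of $\Pi_s$ and $\Pi_{s'}$ over its sets of at most $r$ orthogonal sites. This gives, for every integer $m\ge1$,
$$T\le n^C\max_{|I|=2r}\prod_{i\notin I}x_i,\qquad\mathbb ET^m\le n^{Cm}(m+1)^{-(n-2r)}.\tag{S18}$$
Markov's inequality with $m=\lfloor\sqrt n\rfloor$ then yields $\mathbb P(T>1)\le n^{-n/3}$.

### B. Cancelling the higher orders

Let $\mathsf P$ be the orthogonal projection of $L^2(ds)$ onto the functions $s\mapsto s^\dagger As$. The Haar second-moment formula shows that its kernel is
$$K(s,s')=\prod_i\big[d(d+1)x_i-d\big].$$
Thus $|K|\le D^2$, and $\|\mathsf Pf\|_\infty\le D\|\mathsf Pf\|_{L^2}$ for every $f$.

**Lemma S8.** *The functions $f_\pm=\varrho_\pm-1\mp\theta W_1$ satisfy $\mathbb E\|\mathsf Pf_\pm\|_\infty\to0$.*

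*Proof.* Put $m_*=d^5$ and let $f$ be the sum of the terms with $m>m_*$. Split according to whether $T\le1$. Equations (S17) and (S18) give
$$\mathbb E\|\mathsf Pf\|_\infty^2\le D^2\iint K\sum_{m>m_*}\theta^{2m}\Sigma_m\,ds\,ds'\le D^4\big[\mathbb ET^{m_*+1}+n^{n/6}\,\mathbb P(T>1)\big].$$
The right side is at most $n^CD^{-1}+D^4n^{-n/6}$, which tends to zero.

For the remaining orders we need a one-site estimate. The Beta moments give
$$\mathbb E\big[(d(d+1)x-d)x^2\big]=\frac{4d+2}{(d+1)(d+2)}\le\frac56 .$$
The density of $x$ is at most $d-1$, so the negative part of this integrand has mean at most
$$(d-1)\int_0^{1/(d+1)}d\,[1-(d+1)x]\,x^2dx=\frac{d(d-1)}{12(d+1)^3}\le\frac1{36}.$$
Consequently $\mathbb E[\,|d(d+1)x-d|\,x^2]\le8/9$.

Fix $2\le m\le m_*$. By invariance under product unitaries, $\mathbb E|\mathsf PW_m(s)|^2$ does not depend on $s$. Using (S17), (S18), and $x_i^m\le x_i^2$, we find
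$$\mathbb E|\mathsf PW_m(s)|^2=\iint K\,\Sigma_m\,ds\,ds'\le n^C(8/9)^n .$$
The variable $\mathsf PW_m(s)$ is a Gaussian polynomial of degree at most $2m$. By hypercontractivity [16], its $L^p$ norm is at most $(p-1)^m$ times its $L^2$ norm. Take $p=n^2$ and bound the maximum over the product net by the $\ell^p$ sum. This gives $\mathbb E\|\mathsf PW_m\|_\infty\le n^C(8/9)^{n/2}$. Summing over these finitely many orders proves the lemma. ∎

*Proof of Proposition S7.* With probability tending to one, $\|\mathsf Pf_\pm\|_\infty\le1$. The weights $1+\varrho_\pm-\mathsf Pf_\pm$ are then nonnegative. Every matrix entry of $P_s$ lies in the range of $\mathsf P$, so $\int P_s\,\mathsf Pf_\pm\,ds=\int P_sf_\pm\,ds$. Therefore
$$\frac D4\int P_s\,(1+\varrho_\pm-\mathsf Pf_\pm)\,ds=\frac D4\int P_s\,(2\pm\theta W_1)\,ds=E_\pm .$$
The left side is a nonnegative combination of product projectors. ∎

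## V. Matching the bounds

*Proof of Theorem 1.* Put $t=\|z\|^2/D$ and $\psi=z/\|z\|$. Then $\psi$ is Haar distributed, and $|t-1|\le D^{-1/4}$ with probability tending to one.

*Lower bounds.* We have
$$D\,\mathcal C_k(P)-\mathbb I=t^{-1}X_k+(t^{-1}-1)\mathbb I .$$
Hence the bounds of Proposition S2 also hold for $D\,\mathcal C_k(P)-\mathbb I$, with larger constants. They hold on closed sets of targets whose Haar measure tends to one.

Let $r\ge1$ and take the pair in Proposition S1(b). Relative entropy is at most the $\chi^2$ divergence, and $\rho_2\succeq\beta\mathbb I/D$. Thus every finite measurement in $\mathsf M$ has relative entropy at most
$$K=\beta^{-1}\|D(\rho_1-\rho_2)\|_{\mathsf M}^2 .$$
The same bound holds for general outcome spaces, because relative entropy is the supremum over finite coarse-grainings.

Apply the triangle inequality to (S2), using $\|Y\|_{\mathsf M}\le CD^{-1/4}$. We obtain $K\le Cn^{-r}$ for $\mathsf{AD}$ and $K\le\eta^{-C}n^{-r}$ for $\mathsf{LOCC}$. If $r\ge2$, we obtain $K\le Cn^{1-r}\log n$ for $\mathsf{SEP}$.

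For the remaining cases, take $\rho_1=P$ and $\rho_2=bP+(1-b)P'$, with $P'$ a pure state orthogonal to $P$. Since $\rho_2\succeq b\rho_1$, every measurement has relative entropy at most $\log(1/b)$.

Insert these values of $K$ into (S3). On $0<\delta\le\delta_\star$, the confidence factor in (S3) is at least a positive constant times $\log(1/\delta)$. This proves all three lower bounds.

*Upper bounds.* Proposition S1(a) gives the upper bounds in (i) and (ii), and in (iii) when $r=0$. For $r\ge1$, observe that
$$B_z=tB_\psi+(t-1)h\,\mathbb I .$$
Consider the targets for which some $t\in[1/2,2]$ makes both resulting operators $E_\pm$ separable. They form a closed set, and by Proposition S7 its Haar measure tends to one.

For such a target, $\{E_+,E_-\}$ is a separable measurement. By Proposition S1(c), the probability of the outcome $+$ under $H_0$ exceeds that under $H_1$ by at least $\theta\Delta/16$. Repeat this measurement and compare the observed frequency with the midpoint of the gap. By Hoeffding's inequality, a fixed budget of $O(\theta^{-2}\log(1/\delta))$ copies suffices. This is the upper bound in (iii).

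Finally, let $\mathcal G_n$ be the intersection of the finitely many target sets used above. It does not depend on $\delta$, and its Haar measure tends to one. ∎

Corollary 2 follows from Theorem 1 and the values of $\gamma_0(d)$ and $\gamma_1(d)$.
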